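# Exponential Game Dynamics Find Maximal Cliques in Polylogarithmic Time from a Heavy-Tailed Start

Claude

*Autonomous unpublished manuscript*

Replicator equations applied to the regularized Motzkin-Straus program are a standard continuous heuristic for finding cliques. Their exponential version has been observed to run much faster than the linear one. We prove that, with a suitable step rule and starting point, the gap is exponential. Fix the regularization parameter in $(0,1)$, update the selection intensity by a one-line rule, and draw the initial weights independently from a heavy-tailed law that depends only on this parameter and on the order $n$ of the graph. Then on every sufficiently large graph, with probability $1-O(n^{-2})$, the exponential dynamics is within $1/n$ of the characteristic vector of a maximal clique after $O(\log^{13}n)$ iterations, and it converges to that vector. No randomness is used after the start. The linear dynamics needs $\Omega(n)$ iterations in the worst case, from any start chosen independently of the graph. It follows from the upper bound that a noiseless competitive Lotka-Volterra network, started in the same way, finds a maximal independent set of any graph in polylogarithmic time. We also treat a randomly perturbed barycenter. If every vertex has a bounded number of nonneighbors, then all but any fixed fraction of the vertices are permanently decided, with high probability, after a number of iterations independent of $n$.

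## 1 Introduction

Analog networks are attractive for combinatorial optimization because all their units work at once. One hopes that a network with $n$ units will settle in far fewer than $n$ steps. A Lyapunov function gives no such guarantee. Symmetric networks can have exponentially long transients (Šíma & Orponen, 2003), and gradient descent can spend exponential time near saddle points even from a random start (Du et al., 2017).

For cliques, a much studied network comes from the quadratic program of Motzkin and Straus (1965), to which Pelillo (1995) applied replicator equations. Bomze (1997) regularized the program so that its local solutions are exactly the maximal cliques. Beretta, Torcinovich, and Pelillo (2023) give a recent account of its stationary points.

Pelillo and Torsello (2006) extended the approach to all payoff-monotonic dynamics. One of their main experimental findings, in line with Pelillo (1999), was that an exponential member of this family is far faster than the linear replicator iteration, above all on dense graphs. This raises two questions. How large can the speedup be? Can a game dynamics be a fast parallel algorithm on *every* graph?

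The classical convergence theory does not answer them. Losert and Akin (1983) proved that replicator trajectories converge when the payoff matrix is symmetric. Panageas, Piliouras, and Wang (2019) proved that multiplicative updates almost surely avoid points that violate second-order optimality conditions. Neither result bounds the time needed to reach a clique.

Combinatorial algorithms for the same task, which is to find a maximal independent set of the complementary graph, are well understood. Luby (1986) and Alon, Babai, and Itai (1986) need $O(\log n)$ rounds, and the biologically inspired algorithm of Afek et al. (2011) needs $O(\log^2 n)$. Blelloch, Fineman, and Shun (2012) showed that one initial random ordering suffices for polylogarithmically many rounds. In these algorithms a comparison or a coin toss ends a contest between two vertices, and defeated vertices are deleted. A game dynamics has neither device. A close contest is a passage near a saddle point, and every vertex keeps acting on its competitors for all time.

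We show that the exponential dynamics nevertheless finds a maximal clique of every graph in polylogarithmically many iterations, with high probability (theorem 1). The linear dynamics needs linearly many in the worst case (proposition 1). To our knowledge, this is the first polylogarithmic worst-case bound for these dynamics.

The update of the state is that of Pelillo and Torsello (2006), but two choices differ from theirs. The selection intensity follows an explicit rule instead of backtracking, and the start is heavy-tailed instead of uniform. For a start near the barycenter we prove a weaker statement, which is useful on very dense graphs (theorem 2). Throughout, arithmetic is exact, and the cliques found are maximal but not necessarily maximum.

The proof rests on two properties of the exponential update. It increases a fixed indefinite quadratic form on differences of trajectories, so that lasting competition expands volume and is therefore improbable. The use of such forms to bound volume growth goes back to Wojtkowski (1985), and volume arguments for multiplicative updates in zero-sum games appear in Cheung and Piliouras (2019). Also, the influence of a light vertex on the whole network grows hardly faster than its own weight could grow. This lets us expose the initial weights gradually. We then adapt the degree reduction argument of Blelloch et al. (2012) and the idea, due to Beck (1991), of splitting a problem into random components of logarithmic size.

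## 2 Exponential Game Dynamics for Maximal Cliques

Let $G$ be a graph on $V=\{1,\dots,n\}$ with adjacency matrix $A_G$. Let $\Delta$ be the standard simplex of $\mathbb R^n$, let $\mathbf e$ be the all-ones vector, and let a prime denote transposition. Fix $0<\alpha<1$. The payoff matrix is $A=A_G+\alpha I$, and the payoffs at $\mathbf x\in\Delta$ are $\pi_i=(A\mathbf x)_i$. For $C\subseteq V$, let $\mathbf 1_C$ be its indicator vector and $\mathbf x^C=\mathbf 1_C/|C|$ its characteristic vector.

A superscript $+$ marks the value after one iteration. The linear dynamics is

$$x_i^+=\frac{x_i\pi_i}{\mathbf x'A\mathbf x}.\tag{2.1}$$

The exponential dynamics, with our rule for the selection intensity $\kappa>0$, is

$$x_i^+=\frac{x_ie^{\kappa(\pi_i-1)}}{\nu},\qquad \kappa^+=e^{\eta}\nu\kappa,\qquad\text{where }\ \nu=\sum_jx_je^{\kappa(\pi_j-1)}.\tag{2.2}$$

Here $0<\eta\le1/4$ is a parameter. An iteration of either dynamics costs one matrix-vector product.

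Call two distinct vertices *rivals*, written $i\sim j$, if they are not adjacent in $G$. Let $H$ be the graph of rivalries, and let $N[i]$ consist of $i$ and its rivals. Put

$$\lambda=1-\alpha,\qquad Q=\mathbf e\mathbf e'-A=\lambda I+A_H .$$

In the variables $\mathbf y=\kappa\mathbf x/\eta$, equation 2.2 becomes

$$y_i^+=y_i\,e^{\eta(1-q_i)},\qquad q_i=(Q\mathbf y)_i=\lambda y_i+\sum_{j\sim i}y_j .\tag{2.3}$$

This is a Lotka-Volterra difference equation (Hofbauer, Hutson, & Jansen, 1987). We recover $\mathbf x=\mathbf y/\mathbf e'\mathbf y$ and $\kappa=\eta\,\mathbf e'\mathbf y$, so choosing $\mathbf y(0)$ fixes both initial values. We call $y_i$ the *weight* of $i$. One iteration advances *time* by $\eta$, and all times are multiples of $\eta$.

Throughout, $L=\lceil\ln n\rceil$ and $b=5/\lambda$. Constants in $O(\cdot)$ depend only on $\alpha$.

**Theorem 1.** *For each $0<\alpha<1$ there is an integer $c$ such that the following holds for every graph of sufficiently large order $n$. Put $a=c^2L^7$ and $T=4aL$, and let $1/\eta$ be an integer not smaller than $c^2L^5$. Start the exponential dynamics from*

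$$y_i(0)=(n^3\xi_i)^{-a},$$

*where the $\xi_i$ are independent exponential random variables of mean 1. With probability at least $1-4/n^2$ there is a maximal clique $C$ such that $\mathbf x(t)\to\mathbf x^C$ and, for all $t\ge T$,*

$$\|\mathbf y(t)-\lambda^{-1}\mathbf 1_C\|_1\le n^{-2},\qquad\|\mathbf x(t)-\mathbf x^C\|_1\le n^{-1}.$$

*For the largest permitted $\eta$, time $T$ is reached after $4c^4L^{13}$ iterations. Moreover, counting $|C|$ as 0 in case of failure,*

$$\mathbb E|C|\ge(1-o(1))\sum_{i\in V}\frac1{n-\deg_G(i)}.$$

The last sum is the Caro-Wei bound on the clique number (see Alon & Spencer, 2016). The theorem is proved in section 6. No analogous statement holds for the linear dynamics.

**Proposition 1.** *Let $n$ be even and sufficiently large. Consider the complete graph, and the complete graph with a perfect matching removed. For every initial point in $\Delta$, on at least one of these graphs the linear dynamics stays at $\ell_1$ distance more than $1/n$ from the characteristic vectors of all maximal cliques during its first $n/100$ iterations.*

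**Proof.** In both graphs, pair the vertices according to the matching. If a pair has total mass $M$, its members have payoff at least $1-M$, and their mass-weighted mean payoff is at least $\alpha/2$. Since $\mathbf x'A\mathbf x\le1$, we get $M^+\ge M(1-M)$ and $M^+\ge\alpha M/2$. Hence, for large $n$ and $\mu\le12/n$, the inequality $M\ge\mu$ implies $M^+\ge\mu(1-12/n)$. A pair that once has mass at least $12/n$ therefore keeps mass above $3/n$ for the next $n/100$ iterations.

Suppose that the trajectory comes within $1/n$ of some $\mathbf x^C$ in at most $n/100$ iterations. At that moment all pairs have mass at most $3/n$, so they had mass below $12/n$ at all earlier moments. All payoffs were thus in $[1-12/n,1]$, and each iteration moved the state by at most $24/n$. The initial point is then within $0.24+1/n$ of $\mathbf x^C$. This cannot hold for both graphs, since their characteristic vectors are at distance 1 from each other. ∎

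## 3 Dominant Vertices

Define the *activity* of vertex $i$ by $z_i(t)=\eta\sum_{\tau<t}y_i(\tau)$. Equation 2.3 gives

$$y_i(t)=y_i(0)\exp\big(t-(Q\mathbf z(t))_i\big).\tag{3.1}$$

Call $\mathbf y(0)\ge0$ *admissible* if $q_i(0)\le1$ for all $i$. In sections 3 to 5, all trajectories of equation 2.3 have admissible starts.

**Lemma 1.** *At all times, $y_i\le b\,e^{-q_i/4}$. In particular, $y_i\le b$.*

**Proof.** No weight grows by more than a factor $e^\eta\le1+2\eta$ in one iteration, so $q_i^+\le q_i+2\eta q_i$. Thus $\phi=y_ie^{q_i/4}$ satisfies $\phi^+\le\phi\,e^{\eta(1-q_i/2)}$. If $q_i\ge2$, then $\phi$ does not increase. If $q_i<2$, then $y_i<2/\lambda$ and $\phi^+\le2e^{3/4}/\lambda\le b$. Initially $\phi\le e^{1/4}/\lambda\le b$. ∎

A vertex $i$ is *dominant* if

$$y_i>0\qquad\text{and}\qquad\sum_{j\sim i}y_j\le\frac\alpha2\,y_i .$$

This condition depends only on $\mathbf x$. Two rivals cannot both be dominant, so the dominant vertices form a clique of $G$. A vertex is *decided* if it is dominant or has a dominant rival. The next lemma shows that decisions are permanent.

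**Lemma 2.** *If $i$ is dominant at time $t_0$, then it is dominant at all $t\ge t_0$, and each rival $j$ satisfies*

$$y_j(t)\le\Big(\frac b{y_i(t_0)}\Big)^2y_j(t_0)\,e^{-\alpha(t-t_0)/2}.$$

**Proof.** While $i$ is dominant, $q_i\le(1-\alpha/2)y_i$ and $q_j\ge y_i$. One iteration therefore multiplies $y_j/y_i$ by at most $e^{-\eta\alpha y_i/2}$. So dominance persists, and

$$y_j(t)\le\frac b{y_i(t_0)}\,y_j(t_0)\,e^{-\alpha(z_i(t)-z_i(t_0))/2}.$$

Since $q_i\le y_i$, equation 2.3 gives $z_i(t)-z_i(t_0)\ge t-t_0-\ln(b/y_i(t_0))$. The bound follows. ∎

The *waste* $w_i(t)$ is the part of $z_i(t)$ accumulated at times when $i$ is not dominant. At such times,

$$y_i\le\frac2\alpha\sum_{j\sim i}\min(y_i,y_j).\tag{3.2}$$

Indeed, this is trivial if $y_i=0$ or if some rival has $y_j\ge y_i$. Otherwise it follows from the definition of dominance.

## 4 Escaping from Saddle Points

By inequality 3.2, waste arises only from rivals that are present together. We measure their coexistence by

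$$\Gamma(t)=\eta\sum_{\tau<t}\ \max_M\sum_{\{i,j\}\in M}\min\big(y_i(\tau),y_j(\tau)\big).$$

Here $M$ ranges over the induced matchings of $H$, that is, sets of disjoint edges no two of which are joined by an edge. A single edge is an induced matching. Write $\mathbf u=\ln\mathbf y$, componentwise.

**Proposition 2.** *Suppose that every vertex has at most $d$ rivals and that $\eta b(d+1)\le1$. Let $\Omega$ be the set of $\mathbf u(0)\in[-R,R]^n$ for which $\mathbf y(0)$ is admissible. For $g>0$, the set of points of $\Omega$ with $\Gamma(t)\ge g$ has Lebesgue measure at most*

$$(6R_t)^n\,e^{-\alpha g/4},\qquad\text{where }\ R_t=R+tb(d+1).$$

**Proof.** We may assume that $H$ has an edge. Let $E$ be the span of the eigenvectors of $Q$ with negative eigenvalues, and let $P$ be the orthogonal projection on $E$. Define

$$\Psi(\mathbf u(0))=(I-P)\,\mathbf u(0)+P\,\mathbf u(t).$$

We show that $\Psi$ is injective on $\Omega$ and that its Jacobian determinant is at least $e^{\alpha\Gamma(t)/4}$ in absolute value.

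Let $Y$ be diagonal with entries in $[0,b]$, and put $\mathbf v^+=\mathbf v-\eta YQ\mathbf v$. Since $\|Q\|\le d+1$, we have $\eta YQY\preceq Y$. Expanding the quadratic form gives

$$-(\mathbf v^+)'Q\mathbf v^+\ \ge\ -\mathbf v'Q\mathbf v+\eta\,(Q\mathbf v)'Y(Q\mathbf v).\tag{4.1}$$

*Injectivity.* Suppose that two distinct points of $\Omega$ have the same image. Their difference lies in $E$, so it equals $Q\mathbf v(0)$ for some nonzero $\mathbf v(0)\in E$. By the mean value theorem and lemma 1, the two trajectories satisfy $\mathbf y-\tilde{\mathbf y}=Y(\mathbf u-\tilde{\mathbf u})$ at each time, for some $Y$ as above. Hence $\mathbf u-\tilde{\mathbf u}=Q\mathbf v$ at all times, where $\mathbf v^+=\mathbf v-\eta YQ\mathbf v$.

By inequality 4.1, $\mathbf v(t)'Q\mathbf v(t)<0$. But equality of the images means that $PQ\mathbf v(t)=0$. Then $P\mathbf v(t)=0$, so $\mathbf v(t)'Q\mathbf v(t)\ge0$, a contradiction.

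*The Jacobian.* Let the columns of $X(0)$ be a basis of $E$ with $-X(0)'QX(0)=I$. Put

$$X^+=X-\eta YQX,\qquad Y=\operatorname{diag}(\mathbf y),\qquad S=-X'QX .$$

The derivative of the map $\mathbf u(0)\mapsto\mathbf u(t)$ sends $QX(0)$ to $QX(t)$. Write $PX(t)=X(0)J$. The derivative of $\Psi$ is block triangular with respect to $E\oplus E^\perp$. Its block on $E^\perp$ is the identity, and its block on $E$ has matrix $J$ in the basis $QX(0)$. Moreover,

$$J'J=-(PX(t))'Q\,PX(t)\succeq S(t).$$

So it suffices to show that $S(t)$ is positive definite with $\det S(t)\ge e^{\alpha\Gamma(t)/2}$.

Inequality 4.1 gives $S^+\succeq S+\eta X'QYQX$. Hence $S$ stays positive definite, and with $\hat X=XS^{-1/2}$,

$$\det S^+/\det S\ \ge\ \det(I+\eta\hat X'QYQ\hat X).$$

The columns of $\hat X$ span a subspace of the largest possible dimension on which $Q$ is negative definite. Therefore $Q$ is positive semidefinite on the $Q$-orthogonal complement of this subspace. For any $\mathbf v$, the vector $\mathbf v+\hat X\hat X'Q\mathbf v$ lies in that complement, because $\hat X'Q\hat X=-I$. Evaluating the form on this vector gives

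$$\|\hat X'Q\mathbf v\|_2^2\ \ge\ -\mathbf v'Q\mathbf v.\tag{4.2}$$

Take an induced matching $M$. Let $F$ have one column $(\mathbf e_i-\mathbf e_j)/\sqrt2$ for each $\{i,j\}\in M$, and let $D$ be diagonal with entries $\min(y_i,y_j)$. Then $F'QF=-\alpha I$ and $Y\succeq FDF'$. By inequality 4.2, the matrix $K=\hat X'QF$ satisfies $K'K\succeq\alpha I$. Consequently

$$\frac{\det S^+}{\det S}\ \ge\ \det(I+\eta KDK')=\det(I+\eta D^{1/2}K'KD^{1/2})\ \ge\ \det(I+\eta\alpha D)\ \ge\ e^{\eta\alpha\operatorname{tr}(D)/2}.$$

The last step uses $\eta\alpha b\le1$. Choosing the best $M$ at each iteration proves the bound on the Jacobian.

*The image.* Since $|1-q_i|\le b(d+1)$, the set $\Psi(\Omega)$ lies in a Euclidean ball of radius $\sqrt{2n}\,R_t$. The volume of this ball is at most $(4\pi e)^{n/2}R_t^n\le(6R_t)^n$. The change of variables formula completes the proof. ∎

This already gives a speedup on very dense graphs from a perturbed barycenter.

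**Theorem 2.** *Suppose that every vertex has at most $d$ rivals, where $d\ge1$. Let $0<\sigma\le1/2$ and $\eta=1/(b(d+1))$. Start from $y_i(0)=e^{-\sigma\zeta_i}/(d+1)$, where the $\zeta_i$ are independent and uniform on $[0,1]$.*

*a. For each time $t\ge2$, with probability at least $1-e^{-n}$, the exponential dynamics leaves only $O\big(nd^3\ln(dt/\sigma)/t\big)$ vertices undecided at time $t$.*

*b. From the same $\mathbf x(0)$, the linear dynamics leaves every vertex that has a rival undecided during its first $n/(100(d+1))$ iterations.*

**Proof.** Put $R=1+\ln(d+1)$ and $g=(4n/\alpha)\ln(6eR_t/\sigma)$. The start is admissible, and $\mathbf u(0)$ has density at most $\sigma^{-n}$. By proposition 2, $\Gamma(t)\le g$ with probability at least $1-e^{-n}$.

A greedy coloring splits the edges of $H$ into at most $2d^2$ induced matchings. Inequality 3.2 then gives $\sum_iw_i(t)\le8d^2g/\alpha$.

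If $i$ is undecided at time $t$, then $z_j(t)=w_j(t)$ for all $j\in N[i]$. Equation 3.1 and lemma 1 yield

$$\sum_{j\in N[i]}w_j(t)\ge t-R-\ln b .$$

For $t\ge2(R+\ln b)$ there are therefore at most $16(d+1)d^2g/(\alpha t)$ undecided vertices. For smaller $t$ the asserted bound is trivial. This proves part a.

For part b, initially $x_i\le e^{1/2}/n$ and $x_j/x_i\ge e^{-1/2}$ for all $i,j$. As long as all $x_i\le2/n$, all payoffs lie in $[1-2(d+1)/n,\,1]$, and an iteration changes each $\ln x_i$ by at most $4(d+1)/n$. Over the stated period the total change is at most $0.04$. So the bound $x_i\le2/n$ persists, and all ratios stay above $e^{-0.58}>1/2$. No vertex with a rival can be dominant. ∎

Thus $O(d^4\delta^{-1}\ln(d/\delta\sigma))$ exponential iterations decide all but a fraction $\delta$ of the vertices, whatever the value of $n$.

Some dependence on $d$ is unavoidable with this start and rule. If $G$ has no edges, then $q_i\ge\lambda\mathbf e'\mathbf y$, which keeps $\mathbf e'\mathbf y$ below $b$. While all ratios of weights are at most 2, their logarithms change by at most $2b/n$ per unit of time. Hence no vertex is decided before time $n/(20b)$. This is the reason for the heavy tails in theorem 1.

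## 5 Sensitivity to Small Perturbations

We need two comparison results. The first bounds the influence of light vertices on the whole network. It is essential that the exponent on the right is very close to $t$.

**Lemma 3.** *Let $n\ge b^3$. Let $\tilde{\mathbf y}(0)$ be obtained from $\mathbf y(0)$ by setting to zero some weights of total size $\delta$. Then*

$$\|\mathbf y(t)-\tilde{\mathbf y}(t)\|_1\le2n^3\delta\,\exp\big(t+257\eta L^2t\big).$$

**Proof.** Join the two starts by a segment parameterized by $[0,1]$. All its points are admissible. Fix one of them, let $\mathbf y$ now denote its trajectory, and let $\mathbf p(t)$ be the derivative of the trajectory with respect to the parameter. Then $\|\mathbf p(0)\|_1=\delta$, and it suffices to prove the bound for $\|\mathbf p(t)\|_1$. Put

$$m(t)=\max_{\tau\le t}e^{-\tau}\|\mathbf p(\tau)\|_1 .$$

Differentiating equation 2.3 gives $p_i^+=e^{\eta(1-q_i)}\big(p_i-\eta y_i(Q\mathbf p)_i\big)$. Since $Q$ is symmetric and nonnegative,

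$$e^{-\eta}\|\mathbf p^+\|_1\le\sum_j\big(e^{-\eta q_j}+\eta q_j\big)|p_j|\le\|\mathbf p\|_1+\eta^2\sum_jq_j^2|p_j|.\tag{5.1}$$

The vertices with $q_j\le16L$ contribute at most $256L^2e^tm(t)$ to the last sum. For the others, lemma 1 gives $y_j\le bn^{-4}$ and $q_j\le bn$. Differentiating equation 3.1 gives

$$|p_j(t)|\le e^t\big(|p_j(0)|+y_j(t)m(t)\big).$$

So the other vertices contribute at most $e^t\big(b^2n^2\delta+b^3m(t)/n\big)$. It follows that

$$m^++n^3\delta\le(1+257\eta^2L^2)(m+n^3\delta).$$

Iterating from $m(0)=\delta$ proves the lemma. ∎

The second result says that a small network amplifies errors according to its waste, however long it runs.

**Lemma 4.** *Let $\mathbf y$ be a positive trajectory on at most $k$ vertices, with $\eta b\le1$ and $\sum_iw_i(t_1)\le\omega$. Let $\hat{\mathbf y}$ be a sequence of vectors with entries in $(0,b]$ such that*

$$\ln\hat{\mathbf y}^+=\ln\hat{\mathbf y}+\eta(\mathbf e-Q\hat{\mathbf y})-\mathbf f .$$

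*Suppose that*

$$\|\ln\hat{\mathbf y}(0)-\ln\mathbf y(0)\|_\infty+\sum_{\tau<t_1}\|\mathbf f(\tau)\|_\infty\le\delta\qquad\text{and}\qquad bk\,\delta\,e^{2bk\omega}\le1 .$$

*Then $\|\ln\hat{\mathbf y}(t)-\ln\mathbf y(t)\|_\infty\le1$ for all $t\le t_1$.*

**Proof.** Dominance refers to $\mathbf y$ throughout. Put $\mathbf v=\ln\hat{\mathbf y}-\ln\mathbf y$ and $\mathbf p=\hat{\mathbf y}-\mathbf y$. Define

$$\mathbf r(t)=\eta\sum_{\tau<t}\mathbf p(\tau),\qquad h(t)=\delta+\eta\sum_{\tau<t}\ \sum_{j\text{ not dominant at }\tau}|p_j(\tau)| .$$

We have $\mathbf v^+=\mathbf v-\eta Q\mathbf p-\mathbf f$, and hence

$$\|\mathbf v+Q\mathbf r\|_\infty\le\delta.\tag{5.2}$$

Let $C$ be the set of vertices that ever become dominant. Then $\sum_{j\notin C}|r_j|\le h-\delta$. By lemma 2, no rival of a vertex of $C$ lies in $C$.

Let $i\in C$. We have $p_i=\beta v_i$ for some $\beta\in[0,b]$, so the term $-\eta\lambda p_i$ in the recursion for $v_i$ cannot increase $|v_i|$. Summing the other terms gives $|v_i|\le h$. Inequality 5.2 now gives $|r_i|\le2h/\lambda$. Applying inequality 5.2 once more, to all vertices, we obtain

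$$\|\mathbf v\|_\infty\le h+2kh/\lambda\le bkh .$$

As long as $\|\mathbf v\|_\infty\le1$, we have $|p_j|\le2y_j|v_j|$, and therefore

$$h^+\le h\Big(1+2bk\,\eta\sum_{j\text{ not dominant}}y_j\Big).$$

By induction, $h\le\delta e^{2bk\omega}$ and $\|\mathbf v\|_\infty\le1$ up to time $t_1$. ∎

## 6 Polylogarithmic Convergence on Arbitrary Graphs

We now prove theorem 1. Write $y_i(0)=e^{-s_i}$, and call $s_i=a\ln(n^3\xi_i)$ the *arrival time* of $i$. By equation 3.1,

$$y_i(t)\le e^{t-s_i},\tag{6.1}$$

so a vertex is negligible until shortly before it arrives. We will see that the vertices that arrive undefeated compete in groups of logarithmic size. Each group is almost isolated from the rest of the network, and proposition 2 bounds its waste.

We use the parameters

$$k=5L,\quad g=\frac{16kL}\alpha,\quad Z=\frac{6kg}\alpha+1,\quad W=cL^5,\quad\rho=\frac Wa=\frac1{cL^2},\quad\varepsilon=e^{-\alpha W/3}.$$

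The constant $c$ is taken large in terms of $\alpha$, and then $n$ is taken large. The quantities $k$, $g$, and $Z$ do not depend on $c$, and neither do the constants in $O(\cdot)$ in this section.

**6.1 Phases and Live Vertices.** *Phase* $r$ is the interval $(rW,(r+1)W]$. Put $\theta_r=n^{-3}e^{r\rho}$, so that $s_i\le rW$ if and only if $\xi_i\le\theta_r$.

Let $\mathcal F_r$ be the information consisting of the vertices that have arrived by time $rW$ and their arrival times. Given $\mathcal F_r$, the differences $\xi_i-\theta_r$ of the other vertices are independent exponential variables of mean 1.

Let $\bar r$ be the least integer with $\theta_{\bar r-1}\ge3L$. Then $\theta_{\bar r}\le4L$ and $(\bar r+1)W\le T-aL/2$. The event

$$\mathcal E_0:\qquad en^{-3}\le\xi_i\le3L\ \text{ for all }i$$

fails with probability at most $(e+1)n^{-2}$. On $\mathcal E_0$ the start is admissible, all $s_i\ge a$, and every vertex arrives in a phase numbered at most $\bar r-2$.

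Let $\mathbf z^{(r)}$ be the activity of the trajectory obtained by setting $y_i(0)=0$ whenever $s_i>rW$. It is $\mathcal F_r$-measurable. We have $257\eta L^2T\le1028L^5$. So on $\mathcal E_0$, lemma 3 with $\delta\le ne^{-rW}$ gives, for $1\le r\le\bar r+1$,

$$\big\|\mathbf z((r-1)W)-\mathbf z^{(r)}((r-1)W)\big\|_1\le2n^4e^{-W+1028L^5}\le\varepsilon.\tag{6.2}$$

Define the following sets.

- $B_0=\emptyset$, and $B_r=\{j:z_j^{(r)}((r-1)W)\ge Z+2\}$ for $r\ge1$.
- $V_r$ is the set of vertices $i$ for which $N[i]$ is disjoint from $B_0\cup\dots\cup B_r$.
- $U_r=\{i\in V_r:s_i>rW\}$.
- $\Lambda_r$ is the set of vertices of $U_r$ that arrive in phase $r$.

The sets $B_r$, $V_r$, and $U_r$ are $\mathcal F_r$-measurable, and the last two decrease with $r$. A vertex is *live* if it belongs to some $\Lambda_r$.

We say that $j$ is *established* at time $t$ if $z_j(t)\ge Z+1$. By inequality 6.2, on $\mathcal E_0$,

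$$z_j((r-1)W)\ge Z+3\ \Longrightarrow\ j\in B_r\ \Longrightarrow\ j\text{ is established at time }(r-1)W.\tag{6.3}$$

Call phase $r$ *sparse* if every vertex of $V_r$ has at most $D_r=700L/\theta_r$ rivals in $U_r$. This is an $\mathcal F_r$-measurable event. Finally, call $j\in\Lambda_r$ *lone* if it has no rival in $\Lambda_{r-2}\cup\dots\cup\Lambda_{r+2}$.

**6.2 Four Likely Events.** We state each event and then bound its probability of failure. Put $\beta=D_r\theta_r\rho=700/(cL)$, which tends to 0.

$\mathcal E_1$: *For each sparse phase $r\le\bar r$, all components of the subgraph of $H$ induced by $\{i\in U_r:s_i\le(r+3k+4)W\}$ have fewer than $k$ vertices.*

Given $\mathcal F_r$, the vertices of $U_r$ belong to this set independently, each with probability $p\le2(3k+4)\rho\theta_r$. In a graph of maximum degree at most $D_r$, each vertex lies in at most $(eD_r)^{k-1}$ connected sets of size $k$ (see, e.g., Borgs, Chayes, Kahn, & Lovász, 2013). Now $eD_rp=O(1/c)\le1/e$. So the failure probability for one $r$ is at most $ne^{1-k}\le en^{-4}$.

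$\mathcal E_2$: *For each $i$, we have $\sum_{r\le\bar r}X_r\le12000L^2$. Here $X_r$ is the number of rivals of $i$ in $\Lambda_r$ if phase $r$ is sparse and $i\in V_r$, and $X_r=0$ otherwise.*

Given $\mathcal F_r$, the variable $X_r$ is binomial with mean at most $2\beta$. Hence $\mathbb E(e^{X_r}\mid\mathcal F_r)\le e^{4\beta}$. There are at most $4L/\rho$ terms, so $\mathbb E\exp(\sum_rX_r)\le\exp(11200L^2)$. The failure probability for one $i$ is at most $\exp(-800L^2)$.

For the third event, say that *trial $(i,m)$ succeeds* if at least one of the following holds:

- phase $m$ is not sparse, or $i\notin V_m$;
- $i$ has at most $D_m/3$ rivals in $U_{m+2}$;
- $i$ has a lone rival in $\Lambda_{m+2}$.

Success is $\mathcal F_{m+5}$-measurable.

$\mathcal E_3$: *For each $i$ and each $r$ with $1/\rho\le r\le\bar r$, some trial $(i,m)$ with $r-1/\rho\le m\le r-5$ succeeds.*

We first show that a trial succeeds with probability at least $\beta/24$ given $\mathcal F_m$. Assume that phase $m$ is sparse and $i\in V_m$. A vertex of $U_m$ arrives in phases $m,\dots,m+4$ with probability at most $6\rho\theta_m$. So the expected number of rivals of $i$ in $U_m$ that have a rival in $\Lambda_m\cup\Lambda_{m+1}$ is at most $6\beta D_m$. With probability at least $1/2$, this number is at most $D_m/6$.

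Condition on $\mathcal F_{m+2}$ and suppose that this has happened. Either the trial has already succeeded, or $i$ has a set $S$ of at least $D_m/6$ rivals in $U_{m+2}$, none of which has a rival in $\Lambda_m\cup\Lambda_{m+1}$.

For $j\in S$, consider the event that $j$ arrives in phase $m+2$, while no other vertex of $S$ and no rival of $j$ in $U_{m+2}$ arrives in phases $m+2,m+3,m+4$. This event makes $j$ lone. Its probability is at least $(1-e^{-\rho\theta_m})(1-12\beta)\ge\rho\theta_m/2$. These events are disjoint, so their union has probability at least $\beta/12$. This proves the bound $\beta/24$.

Now take the trials $m=r-1/\rho,\ r-1/\rho+5,\dots$, of which at least $1/(6\rho)$ are in range. They all fail with probability at most $\exp(-\beta/(144\rho))\le n^{-4}$.

For the last event, let $1\le m\le\bar r$, and let $S$ be a nonempty set of fewer than $k$ vertices, all with $s_i>mW$. Let $\bar{\mathbf y}^{m,S}$ be the trajectory of equation 2.3 on the subgraph induced by $S$, started at time $t_0=(m-1)W$ from

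$$\ln\bar y_i(t_0)=t_0-s_i-\big(Q\mathbf z^{(m)}(t_0)\big)_i,\qquad i\in S.\tag{6.4}$$

$\mathcal E_4$: *Every such trajectory has $\Gamma\le g$ over a period of length $T$.*

On $\mathcal E_0$, the coordinates in equation 6.4 lie in $[-(bn+1)T,-W]$, so this start is admissible. Given $\mathcal F_m$, these coordinates are fixed translates of the independent variables $-s_i$. In the range $\xi_i\le3L$, the conditional density of $s_i$ is at most $3L/a\le1$.

Apply proposition 2 with $d+1\le k$ and $6R_T\le n^2$. For given $m$ and $S$, the probability that $\mathcal E_0$ holds and the bound fails is at most $n^{2k}e^{-\alpha g/4}\le n^{-2k}$. There are at most $n^{k+1}$ pairs $(m,S)$.

Since $\bar r$ is polylogarithmic in $n$, a union bound shows that $\mathcal E_0,\dots,\mathcal E_4$ all hold with probability at least $1-4/n^2$. We assume from now on that they do.

**6.3 The Induction.** Consider the statement

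$$\mathrm P(r):\qquad\text{phases }0,\dots,r\text{ are sparse, and }\ w_i(rW)\le Z-1+\varepsilon rW\ \text{ for all }i.$$

For $r\le\bar r$ it implies $w_i(rW)\le Z$, because $\varepsilon T\le1$.

**Lemma 5.** *Suppose that $\mathrm P(r)$ holds, where $r\le\bar r$.*

*a. Let $j$ be established at a time $t\le rW$. Then at some time $t_0<t$, the vertex $j$ is dominant and $y_j(t_0)\ge1/T$. Its rivals have weight at most $\varepsilon$ from time $t+W$ on.*

*b. A vertex that arrives in a phase $m\le r+1$ and is not live has a rival established at time $(m-1)W$. Every vertex outside $\Lambda_0\cup\dots\cup\Lambda_{r+1}$ has weight at most $\varepsilon$ up to time $(r+1)W$.*

*c. If $i\in\Lambda_m$ and $m\le r-2$, then $N[i]$ meets $B_{m+3}$.*

*d. If in addition $i$ is lone, then $i\in B_{m+3}$.*

**Proof.** (a) At least one unit of the activity of $j$ was accumulated while $j$ was dominant, within a period of length at most $T$. This gives $t_0$. By lemma 2, each rival $i$ satisfies

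$$y_i(\tau)\le(bT)^2\,y_i(t_0)\,e^{-\alpha(\tau-t_0)/2}\qquad(\tau\ge t_0).\tag{6.5}$$

For $\tau\ge t+W$ this is at most $\varepsilon$.

(b) Let $i$ arrive in phase $m\le r+1$ and not be live. Then $N[i]$ meets $B_\ell$ for some $\ell\le m$. We have $i\notin B_\ell$, because $z_i^{(\ell)}=0$. By implication 6.3, a rival of $i$ is established at time $(m-1)W$. Up to that time $y_i\le e^{-W}$, so inequality 6.5 gives $y_i\le(bT)^2e^{-W}\le\varepsilon$ at all times. Vertices that arrive after time $(r+2)W$ are covered by inequality 6.1.

(c) Suppose not, and put $t=(m+2)W$. By implication 6.3, $z_j(t)<Z+3$ for all $j\in N[i]$. The set $N[i]$ contains at most $12000L^2$ live vertices from phases before $m$, by $\mathcal E_2$. It contains fewer than $k$ from phases $m,m+1,m+2$, by $\mathcal E_1$. Its other members have weight at most $\varepsilon$ up to time $t$, by part b and inequality 6.1. Hence

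$$(Q\mathbf z(t))_i\le(12000L^2+k)(Z+3)+nT\varepsilon=O(L^5).$$

Since $t-s_i\ge W=cL^5$, equation 3.1 gives $y_i(t)>b$ for large $c$. This contradicts lemma 1.

(d) Take $j\in N[i]\cap B_{m+3}$, and suppose that $j\ne i$. The vertex $j$ is established at time $(m+2)W$, and hence dominant. By part b and inequality 6.1, it belongs to $\Lambda_\ell$ for some $\ell\le m+2$. Since $i$ is lone, $\ell\le m-3$.

By part c, $N[j]$ meets $B_{\ell+3}$. The members of $B_{\ell+3}$ are dominant by part a, so none of them is a rival of $j$. Thus $j\in B_{\ell+3}$. As $\ell+3\le m$, this contradicts $i\in V_m$. ∎

**Proposition 3.** *$\mathrm P(r)$ holds for all $r\le\bar r$.*

**Proof.** Every phase $r<1/\rho$ is sparse, because there $D_r\ge n$. In particular $\mathrm P(0)$ holds. Assume $\mathrm P(r)$, with $r<\bar r$.

*Sparsity.* Suppose that $r+1\ge1/\rho$, and let $i\in V_{r+1}$. By $\mathcal E_3$, some trial $(i,m)$ with $r+1-1/\rho\le m\le r-4$ succeeds. Phase $m$ is sparse, and $i\in V_m$. A lone rival of $i$ in $\Lambda_{m+2}$ would lie in $B_{m+5}$ by lemma 5d, contrary to $i\in V_{r+1}$. So $i$ has at most $D_m/3\le D_{r+1}$ rivals in $U_{m+2}$, which contains $U_{r+1}$. Hence phase $r+1$ is sparse.

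*Waste.* Fix a vertex $v$, and suppose first that $v\notin\Lambda_{r-2}\cup\dots\cup\Lambda_{r+1}$. By parts a to c of lemma 5, either $v$ is dominant throughout $[rW,(r+1)W]$ or its weight is at most $\varepsilon$ throughout that interval. Its waste grows by at most $\varepsilon W$, as required.

Now let $v\in\Lambda_{r-2}\cup\dots\cup\Lambda_{r+1}$. For $m\le r-2$, let $S_m$ be the component of $v$ in the subgraph of $H$ induced by $\Lambda_m\cup\dots\cup\Lambda_{r+1}$. Put $m_0=r-2-3k$. This is positive, since $s_v\ge a$ forces $r\ge cL^2-2$. By $\mathcal E_1$ for phase $m_0$, we have $|S_{m_0}|<k$. The chain

$$S_{r-2}\subseteq S_{r-5}\subseteq\dots\subseteq S_{m_0}$$

has $k+1$ terms. So $S_m=S_{m-3}$ for some $m$. Call this set $S$, and put $t_0=(m-1)W$. Note that $S\subseteq U_m$.

We claim that every $j\notin S$ with a rival in $S$ has weight at most $\varepsilon$ throughout $[t_0,(r+1)W]$. If $j\notin\Lambda_0\cup\dots\cup\Lambda_{r+1}$, this is lemma 5b. Otherwise $j\in\Lambda_\ell$ with $\ell\le m-4$, because $S=S_{m-3}$. Since $S\subseteq V_m$, we have $j\notin B_{\ell+3}$. By lemma 5c, a rival of $j$ is then established at time $(\ell+2)W$. By lemma 5a, $y_j\le\varepsilon$ from time $(\ell+3)W\le t_0$ on. This proves the claim.

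We compare the true weights on $S$ with $\bar{\mathbf y}=\bar{\mathbf y}^{m,S}$, applying lemma 4 from time $t_0$. The initial error is at most $\varepsilon$, by equations 3.1 and 6.4 and inequality 6.2. The forcing terms sum to at most $nT\varepsilon$, by the claim. The total waste of $\bar{\mathbf y}$ is at most $\omega=2k^2g/\alpha$, by $\mathcal E_4$ and inequality 3.2. Since $2bk\omega=O(L^5)$ and $\varepsilon=e^{-\alpha cL^5/3}$, we have

$$bk\,(nT+1)\,\varepsilon\,e^{2bk\omega}\le1$$

for large $c$. Therefore $y_i\le e\,\bar y_i$ for all $i\in S$ throughout $[t_0,(r+1)W]$.

Before time $t_0$ we have $y_v\le e^{-W}$. From time $t_0$ on we apply inequality 3.2 to the true trajectory. This gives

$$w_v((r+1)W)\le Te^{-W}+\frac2\alpha\,(e\,kg+nT\varepsilon)\le\frac{6kg}\alpha=Z-1 .$$

So $\mathrm P(r+1)$ holds. ∎

**6.4 Proof of Theorem 1.** Let $C$ be the set of vertices established at time $\bar rW$, and apply lemma 5 with $r=\bar r$. By part a, the members of $C$ are dominant, so $C$ is a clique of $G$. All vertices arrive in phases numbered at most $\bar r-2$. By parts b and c, every vertex outside $C$ therefore has a rival in $C$. Thus $C$ is a maximal clique.

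Put $t_1=(\bar r+1)W$. By inequality 6.5, the weights outside $C$ are at most $\varepsilon$ from time $t_1$ on, and they tend to 0.

Let $i\in C$. At some time before $t_1$ it is dominant with $y_i\ge1/T$. Afterward $q_i\le y_i$. So $y_i$ increases whenever it is below 1, and it never loses more than a factor $e$ in one iteration. Hence $1/T\le y_i\le b$ from then on.

The variable $v=\ln(\lambda y_i)$ thus satisfies $|v|\le L-1$, and

$$v^+=v-\eta(e^v-1)-\eta\sum_{j\sim i}y_j .$$

In this range $(e^v-1)/v$ lies between $1/L$ and 5, so

$$|v^+|\le(1-\eta/L)\,|v|+\eta\sum_{j\sim i}y_j .$$

It follows that $v\to0$, and that $|v(t)|\le Le^{-(t-t_1)/L}+Ln\varepsilon$ for $t\ge t_1$. Since $T-t_1\ge aL/2$, we obtain $\|\mathbf y(t)-\lambda^{-1}\mathbf 1_C\|_1\le n^{-2}$ for $t\ge T$. Normalizing gives the statements about $\mathbf x$.

It remains to bound the size of $C$. Put $\gamma=(2n/\alpha)^{1/a}=1+o(1)$. A vertex $i$ is dominant at time 0 if $\xi_j\ge\gamma\xi_i$ for all its $n-1-\deg_G(i)$ rivals. This has probability

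$$\frac1{1+\gamma\,(n-1-\deg_G(i))}\ \ge\ \frac1{\gamma\,(n-\deg_G(i))}.$$

Such a vertex never has a dominant rival, so it belongs to $C$ whenever $\mathcal E_0,\dots,\mathcal E_4$ hold. Failure of these events costs at most $4/n$ in expectation, while the Caro-Wei sum is at least 1. ∎

The time $T$ does not depend on $\eta$, so the result passes to continuous time.

**Corollary 1.** *Fix $0<\lambda<1$, and let $H$ be any graph of sufficiently large order $n$. Start the competitive network*

$$\dot y_i=y_i\Big(1-\lambda y_i-\sum_{j\text{ adjacent to }i\text{ in }H}y_j\Big)$$

*as in theorem 1, with $\alpha=1-\lambda$. With probability at least $1-4/n^2$, its state at time $T=4c^2L^8$ is within $\ell_1$ distance $n^{-2}$ of $\lambda^{-1}\mathbf 1_C$ for some maximal independent set $C$ of $H$.*

**Proof.** In logarithmic coordinates, equation 2.3 is Euler's method for this flow. For each start, its value at time $T$ therefore converges to that of the flow as $\eta\to0$. The states described in the statement form a closed set. By theorem 1 and Fatou's lemma, with probability at least $1-4/n^2$ the discrete state lies in this set for infinitely many integers $1/\eta$. So does the limit. ∎

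## 7 Conclusions

We have shown that the exponential game dynamics, with the intensity rule of equation 2.2 and a heavy-tailed random start, finds a maximal clique of any graph in polylogarithmically many iterations with high probability. The linear replicator dynamics needs linearly many in the worst case. The exponential dynamics achieves this without deleting vertices and without perturbing the state at saddle points.

The result is asymptotic. We have not optimized the exponent or the constants, and the bound does not improve on combinatorial parallel algorithms. It also does not cover the backtracking rule or the annealing schedule of Pelillo and Torsello (2006). It remains open whether some other rule for $\kappa$, with $\alpha$ fixed, gives polylogarithmic convergence on all graphs from a small perturbation of the barycenter.
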